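\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bF}{\bs{F}}
\newcommand{\bV}{\bs{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dISS}{$\delta$ISS}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofof}[1]{\smallskip\textsc{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Chaos-Free Networks under Constant Inputs:\\
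An Exact Threshold between Stability and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chaos-Free Network (CFN) is a gated Recurrent Neural Network (RNN) whose state decays to zero when its candidate state vanishes.
A constant input or a candidate bias holds the candidate state at a nonzero value, which we call the drive.
This paper determines how large the drive can be before the architecture admits chaos.
For given bounds on the infinity norms of the two recurrent gate matrices, with the width and the gate biases unrestricted, we obtain a critical drive from a two-variable optimization problem.
First, we prove that every layer is globally asymptotically stable up to and including this value.
Next, we prove that any larger bound on the drive admits chaotic layers.
Three units suffice for positive topological entropy.
Wider layers emulate any smooth flow on compact sets and finite horizons, and they can carry the zero initial state into a region of sustained chaos.
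Finally, we show that the critical drive decays as the inverse cube of the norms.
In particular, a layer is stable whenever the drive times the cube of the sum of the two norms is at most $4+8\sqrt{2}/3$, and no larger constant excludes chaos.
\end{abstract}

\section{Introduction}
\label{s:introduction}
\IEEEPARstart{G}{ated} Recurrent Neural Networks (RNNs) that serve as plant models are expected to settle when their input is held constant.
Long Short-Term Memory and Gated Recurrent Unit networks need not do so, since they can be chaotic even without an input~\cite{laurent}.
The \emph{Chaos-Free Network} (CFN) of Laurent and von Brecht~\cite{laurent} was designed to remove this behavior.
Its candidate state is a function of the input alone, and its hidden state decays to zero when that function vanishes.
De Carli \emph{et al.}~\cite{decarli} recently brought the CFN to system identification.
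They established \emph{Input-to-State Stability} (ISS) for all weights, and \emph{Incremental ISS} (\dISS{}) under a sufficient condition on the weights.
Their candidate state also contains a bias, which the original one does not, so it is in general nonzero even at zero input.
The same happens in the original CFN at a nonzero set point.
Neither work says whether chaos can then return.

Related questions have been studied for other architectures.
Recent results include stability conditions for minimal gated units~\cite{mgu} and sharp contraction conditions for networks without gates~\cite{gokhale}.
The onset of chaos in gated networks has been analyzed for large random weight matrices~\cite{krishnamurthy,fioratti}, and the mean-field theory in~\cite{krishnamurthy} predicts that inputs can induce it.
To our knowledge, no threshold for chaos is known for the CFN.

In this work, we ask how large a constant candidate state, or \emph{drive}, a CFN can sustain while remaining chaos-free.
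We answer this exactly for the classes of layers defined by infinity-norm bounds on the recurrent matrices.
First, we identify a critical drive up to which every layer in the class has a globally asymptotically stable equilibrium, whatever its width and gate biases.
Second, we prove that an arbitrarily small excess over this value lets the class emulate every smooth flow and produce chaos.
Hence, at the level of classes, no range of drives allows multistability or oscillations while excluding chaos.
Third, we show that the critical drive scales as the inverse \emph{cube} of the recurrent norms, with sharp constants, whereas for a single unit the scaling is the inverse first power.

Several of our tools are classical.
The stability proof is a small-gain argument for monotone systems~\cite{angeli,enciso}.
The converse passes through the canonical model of weakly connected units at a saddle-node bifurcation~\cite{hoppensteadt}.
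It is also known that neural networks with unconstrained weights can reproduce prescribed dynamics~\cite{funahashi}, for instance through fast and slow variables~\cite{vakulenko}.
Our contribution is to carry out such a construction within any norm budget that violates the small-gain condition, so that the two sides meet.

Section~\ref{s:preliminaries} fixes the notions of stability and chaos, and Section~\ref{s:models} defines the model and the critical drive.
Section~\ref{s:properties} states the results, Section~\ref{s:results} evaluates them on examples, and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries and problem statement}
\label{s:preliminaries}
\subsection{Notation and preliminaries}
Vectors are bold, $\bs{1}$ is the vector of ones, and $\circ$ is the element-wise product.
We write $\nrm{\cdot}$ for the infinity norm and its induced matrix norm, and $\nrm{\cdot}_1$ for the $1$-norm.
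The activations are $\sigma(x)=(1+e^{-x})^{-1}$ and $\phi(x)=\tanh x$.
Scalar functions act on vectors entry by entry.
For a map $\bF$, its $k$-th iterate is $\bF^k$ and its Jacobian is $\partial\bF$.
Two maps are \emph{$\eta$-close in $C^1$} on a set if their values and their Jacobians differ there by at most $\eta$ in norm.

\subsection{Problem statement}
Consider a system $\bx_{k+1}=\bF(\bx_k)$, where $\bF$ is smooth and maps a compact set $\mathcal{X}\subset\R^n$ into itself.
Our goal is to decide which of the following behaviors a CFN can display under a constant input.

\begin{definition}[Stability]
\label{def:gas}
The system is \emph{Globally Asymptotically Stable} (GAS) if $\bF^k$ converges to a single point, uniformly on $\mathcal{X}$.
\end{definition}

By continuity, this point is the only equilibrium and is Lyapunov stable.

\begin{definition}[Chaos]
\label{def:chaos}
Let $S(k,\delta)$ be the largest number of trajectories in $\mathcal{X}$ such that any two are at distance at least $\delta$ at some time in $\{0,\dots,k\}$.
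The system is \emph{chaotic} if its topological entropy~\cite{katok}, $\lim_{\delta\to0}\limsup_{k\to\infty}\frac1k\ln S(k,\delta)$, is positive.
\end{definition}

Positive entropy may be carried by a set that most trajectories leave.
We therefore also use a stronger notion.

\begin{definition}[Chaotic trap]
\label{def:trap}
A compact set $\cN\subset\mathcal{X}$ with nonempty interior is a \emph{chaotic trap} if some iterate $\bF^N$ maps $\cN$ into its interior and is chaotic on $\cN$, and if
\begin{equation*}
\liminf_{k\to\infty}\tfrac1k\ln\nrm{\partial\bF^k(\bx)}>0\quad\text{for every }\bx\in\cN .
\end{equation*}
\end{definition}

\section{Chaos-free networks under constant inputs}
\label{s:models}
\subsection{The driven CFN layer}
In the parametrization of~\cite{decarli}, a layer with $n$ units and input $\tilde{\bs{u}}_k$ evolves according to
\begin{align*}
\bh_{k+1}&=\bs{f}_k\circ\phi(\bh_k)+\bs{i}_k\circ\phi(W_{\tilde h}\tilde{\bs{u}}_k+\bs{b}_{\tilde h}),\\
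\bs{f}_k&=\sigma(W_f\tilde{\bs{u}}_k+R_f\bh_k+\bs{b}_f),\\
\bs{i}_k&=\sigma(W_i\tilde{\bs{u}}_k+R_i\bh_k+\bs{b}_i).
\end{align*}
The cube $\cH:=[-2,2]^n$ is forward invariant and plays the role of $\mathcal{X}$.
In a network with $L$ layers, the first layer receives $\bs{u}_k\in[-1,1]^{n_u}$, and layer $l>1$ receives $\bh_{k+1}^{(l-1)}$.

For a constant input $\tilde{\bs{u}}$, the layer is the autonomous map
\begin{equation}
\label{eq:layer}
\bF(\bh)=\sigma(R_f\bh+\bs{a}_f)\circ\phi(\bh)+\bc\circ\sigma(R_i\bh+\bs{a}_i),
\end{equation}
where $\bs{a}_f:=W_f\tilde{\bs{u}}+\bs{b}_f$, $\bs{a}_i:=W_i\tilde{\bs{u}}+\bs{b}_i$, and
\begin{equation*}
\bc:=\phi(W_{\tilde h}\tilde{\bs{u}}+\bs{b}_{\tilde h})\in(-1,1)^n
\end{equation*}
is the \emph{drive}.
Every triple $(\bs{a}_f,\bs{a}_i,\bc)$ occurs at zero input for suitable biases.
It also occurs in the original CFN, where $\bs{b}_{\tilde h}=\bs{0}$, at any nonzero constant input for suitable weights.

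For $r_f,r_i\geq0$ and $\bar c\in[0,1)$, let $\cC(r_f,r_i,\bar c)$ be the class of all maps~\eqref{eq:layer}, of any width and with any $\bs{a}_f,\bs{a}_i$, such that
\begin{equation*}
\nrm{R_f}\leq r_f,\qquad\nrm{R_i}\leq r_i,\qquad\nrm{\bc}\leq\bar c .
\end{equation*}

\subsection{The critical drive}
Freeze the two gate preactivations of a unit at $p,s\in\R$, and let its drive be $c\in[0,1)$.
Its steady state $H(p,s,c)\in[0,2)$ is the unique solution of
\begin{equation*}
h-\sigma(p)\phi(h)=c\,\sigma(s).
\end{equation*}
The left-hand side has a positive derivative in $h$, so $H$ is analytic.
With $f=\sigma(p)$, $i=\sigma(s)$ and $q=\phi(H)$, we have
\begin{equation}
\label{eq:sens}
\partial_pH=\frac{f(1-f)q}{1-f+fq^2},\qquad
\partial_sH=\frac{c\,i(1-i)}{1-f+fq^2}.
\end{equation}
Both derivatives are nonnegative.
We define the \emph{static gain}
\begin{equation}
\label{eq:gain}
\Gamma(r_f,r_i,c):=\sup_{p,s\in\R}\,\left(r_f\,\partial_pH+r_i\,\partial_sH\right).
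\end{equation}
For $c>0$, substituting $d:=ci=\artanh q-fq$ gives the explicit form
\begin{equation}
\label{eq:gain_explicit}
\Gamma=\sup_{\substack{f,q\in(0,1)\\ d<c}}\frac{r_ff(1-f)q+r_i\,d\,(1-d/c)}{1-f+fq^2}.
\end{equation}

\begin{definition}[Critical drive]
$c^\star(r_f,r_i):=\sup\{c\in[0,1):\Gamma(r_f,r_i,c)\leq1\}$.
\end{definition}

The gain is lower semicontinuous in $c$ by~\eqref{eq:gain} and nondecreasing in $c$ by~\eqref{eq:gain_explicit}.
Thus, for $c\in[0,1)$, we have $\Gamma\leq1$ if and only if $c\leq c^\star$.
The value $c^\star=1$ means that all drives are allowed.
This is the case for the decoupled-gate network of~\cite{decarli}, where $r_f=r_i=0$.

\section{Stability and chaos properties}
\label{s:properties}
We first show that $c^\star$ is the exact threshold, then determine its size, and then treat deep networks.
Appendix~\ref{s:proofs} contains the proofs.

\subsection{The threshold for a CFN layer}
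\begin{theorem}[Stability up to the threshold]
\label{th:stable}
If $\bar c\leq c^\star(r_f,r_i)$, every layer in $\cC(r_f,r_i,\bar c)$ is GAS.
\end{theorem}

\begin{theorem}[Emulation above the threshold]
\label{th:emulation}
Let $\bV$ be a smooth vector field on $\R^m$ whose flow $\bs{\Phi}_t$ is defined on a compact set $\cK$ for $t\in[0,\tau]$, where $\tau>0$.
Let $\bz_0\in\cK$ and $\eta>0$.
There is a width $n>m$ such that every class $\cC(r_f,r_i,\bar c)$ with $\bar c>c^\star(r_f,r_i)$ contains an $n$-unit layer $\bF$ with the following properties, in suitable affine coordinates $(\bz,\bw)\in\R^m\times\R^{n-m}$.
\begin{enumerate}
\item[(i)] The set $\cK\times[-1,1]^{n-m}$ lies in $\cH$, and on it some iterate $\bF^N$ is $\eta$-close in $C^1$ to $(\bz,\bw)\mapsto(\bs{\Phi}_\tau(\bz),\bs{0})$.
\item[(ii)] The trajectory from $\bh_0=\bs{0}$ visits $\{\bz_0\}\times(-1,1)^{n-m}$.
\end{enumerate}
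If $\bV$ is an affine map plus a combination of $\ell$ squares of linear forms, one can take $n=m+\ell+1$.
\end{theorem}

Since $\bz$ is an affine function of $\bh$, the usual output map of the network can read it out.
The Lorenz equations contain two products, each a difference of two squares, so eight units emulate them.

\begin{theorem}[Chaos above the threshold]
\label{th:chaos}
There is an absolute constant $n_0$ such that every class $\cC(r_f,r_i,\bar c)$ with $\bar c>c^\star(r_f,r_i)$ contains:
\begin{enumerate}
\item[(i)] a chaotic layer with three units;
\item[(ii)] a layer with $n_0$ units and a chaotic trap that the trajectory from $\bh_0=\bs{0}$ enters. This property persists under small changes of the parameters.
\end{enumerate}
\end{theorem}

Part~(i) relies on a computer-assisted theorem of Wilczak~\cite{wilczak}, and part~(ii) does not.
A GAS system has zero entropy.
Hence three statements are equivalent: no layer in $\cC(r_f,r_i,\bar c)$ is chaotic, every layer in it is GAS, and $\bar c\leq c^\star(r_f,r_i)$.

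\begin{remark}
The threshold concerns the class, and an individual layer with a larger drive may still be GAS.
The decay result of~\cite{laurent} is the case $\bar c=0$ of Theorem~\ref{th:stable}.
The \dISS{} condition of~\cite{decarli} also covers time-varying inputs.
However, it restricts the gate biases and implies $\sigma(2\nrm{R_f})+\nrm{R_f}/4<1$, so it never applies when $\nrm{R_f}\geq3/4$.
The layers of Theorem~\ref{th:chaos} are all ISS by~\cite[Theorem~1]{decarli}.
There is no conflict, because that estimate contains a bias term and only bounds the size of the state.
\end{remark}

\subsection{The size of the threshold}
Let $C_\star:=4+\frac83\sqrt2\approx7.77$ and
\begin{equation}
\label{eq:Lambda}
\Lambda(r_f,r_i):=\max_{y,i\in[0,1]}(3iy)^{1/3}\,\frac{r_f(1-y)+r_i(1-i)}{1+2y}.
\end{equation}

\begin{theorem}[Cube law]
\label{th:cube}
The layer~\eqref{eq:layer} is GAS if
\begin{equation}
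\label{eq:cube}
\nrm{\bc}\left(\nrm{R_f}+\nrm{R_i}\right)^3\leq C_\star .
\end{equation}
If $C_\star$ is replaced by any larger constant, some chaotic three-unit layer satisfies~\eqref{eq:cube}.
Moreover, as $r_f+r_i\to\infty$,
\begin{equation}
\label{eq:asym}
c^\star(r_f,r_i)=\Lambda(r_f,r_i)^{-3}\left(1+O\big((r_f+r_i)^{-2}\big)\right).
\end{equation}
\end{theorem}

The exponent comes from the hyperbolic tangent on the retained state.
With the forget gate open, a unit loses only about $h^3/3$ per step, so a drive $c$ sustains states of order $c^{1/3}$.
A single unit cannot turn this amplification into chaos.

\begin{proposition}[One unit]
\label{pr:one}
A one-unit layer with $|c|(|R_f|+|R_i|)\leq1/2$ is not chaotic, and each of its trajectories converges to an equilibrium.
For every $c\in(0,0.02]$, the one-unit layer with $R_f=-20/c$, $a_f=27$ and $R_i=a_i=0$ is chaotic.
\end{proposition}

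The motions that we construct for Theorem~\ref{th:chaos} are slow and have small amplitude.
At a fixed width, slowness is unavoidable for drives of order $(r_f+r_i)^{-3}$ with large $r_f+r_i$.

\begin{proposition}[Lyapunov exponents]
\label{pr:lyap}
For every layer~\eqref{eq:layer} and every $\bh\in\cH$,
\begin{equation*}
\limsup_{k\to\infty}\tfrac1k\ln\nrm{\partial\bF^k(\bh)}\leq\nrm{R_f}\nrm{\bc}_1+\tfrac14\nrm{R_i}\nrm{\bc}.
\end{equation*}
\end{proposition}

\subsection{Extension to deep networks}
As in~\cite{decarli}, the candidate state of layer $l$ is bounded by $\bar\phi^{(l)}:=\phi\big(\big\Vert[\,2W^{(l)}_{\tilde h}\ \ \bs{b}^{(l)}_{\tilde h}\,]\big\Vert\big)$.

\begin{theorem}[Convergence of a deep CFN]
\label{th:deep}
Suppose that $\bar\phi^{(l)}\leq c^\star\big(\Vert R_f^{(l)}\Vert,\Vert R_i^{(l)}\Vert\big)$ for every layer $l$, and that $\bs{u}_k\in[-1,1]^{n_u}$ converges.
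Then the network state converges, uniformly over initial states in the invariant cubes, to a point that depends only on the limit of the input.
\end{theorem}

\section{Numerical examples}
\label{s:results}
The values below are evaluations of the formulas above and involve no training.
Table~\ref{tab:constants} gives the constant in~\eqref{eq:asym} for three ways of distributing the recurrent weights.
At the same large norm, feedback through the forget gate tolerates a drive about $5.5$ times smaller than feedback through the input gate.

\begin{table}[t]
\centering
\caption{Critical drive for large recurrent norms}
\label{tab:constants}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
$(r_f,r_i)$ & optimal $y$ & optimal $i$ & $\lim_{r\to\infty}r^3c^\star$\\
\hline
$(r,0)$ & $(3\sqrt2-4)/2$ & $1$ & $C_\star\approx7.77$\\
$(0,r)$ & $1/4$ & $1/4$ & $128/3\approx42.67$\\
$(r,r)$ & $(\sqrt{201}-13)/8$ & $(2-y)/4$ & $\approx3.95$\\
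\hline
\end{tabular}
\end{table}

The cube law is already accurate at moderate norms.
Take $r_f=10$ and $r_i=0$.
The choice $f=0.946$, $q=0.145$ makes the ratio in~\eqref{eq:gain_explicit} larger than one, with $d<0.0089$.
Together with~\eqref{eq:cube}, this yields
\begin{equation*}
0.0077<c^\star(10,0)<0.0089 .
\end{equation*}
Thus, every unforced layer with $\nrm{R_f}\leq10$ and $R_i=0$ is GAS if $\nrm{\bs{b}_{\tilde h}}\leq0.0077$, while some three-unit layer of this kind with $\nrm{\bs{b}_{\tilde h}}\leq0.009$ is chaotic.
By Proposition~\ref{pr:one}, a single unit of this kind stays chaos-free at least up to a drive of $0.05$.
The same proposition provides the explicit chaotic CFN
\begin{equation*}
h_{k+1}=\sigma(27-1000\,h_k)\,\phi(h_k)+0.01 .
\end{equation*}

\section{Conclusion}
\label{s:conclusion}
Under constant inputs, a class of CFN layers with bounded recurrent infinity norms and free gate biases is chaos-free exactly when its static gain is at most one.
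In that case all of its members are GAS.
Otherwise the class emulates arbitrary smooth flows, and this happens at drives as small as the inverse cube of the norms.
A candidate bias therefore removes the zero-input guarantee of the original architecture, and Condition~\eqref{eq:cube} restores it with the best constant.
We have not determined whether two units become chaotic at the same threshold, nor the least width for a chaotic trap.
Inputs that do not converge and the behavior of trained networks are also outside our results.

\appendices
\section{Proofs}
\label{s:proofs}

\proofof{Theorem~\ref{th:stable}}
Changing the sign of a coordinate of $\bh$ changes the sign of the corresponding entry of $\bc$ and of one column of $R_f$ and $R_i$.
All norms are preserved, so we assume $\bc\geq\bs{0}$.

Consider the family of all trajectories in $\cH$, and set
\begin{equation*}
\underline h_j:=\liminf_{k\to\infty}\,\inf h_{j,k},\qquad
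\overline h_j:=\limsup_{k\to\infty}\,\sup h_{j,k},
\end{equation*}
where the inner extrema are over the family.
The trajectories approach the box $\mathcal{B}:=\prod_j[\underline h_j,\overline h_j]$ uniformly, so
\begin{equation}
\label{eq:box}
\min_{\mathcal{B}}F_j\leq\underline h_j\leq\overline h_j\leq\max_{\mathcal{B}}F_j .
\end{equation}
If $\underline h_j<0$, then $F_j\geq\phi(\underline h_j)>\underline h_j$ on $\mathcal{B}$, contradicting~\eqref{eq:box}.
Hence $\mathcal{B}$ lies in the nonnegative orthant.

Let $[\underline p_j,\overline p_j]$ and $[\underline s_j,\overline s_j]$ be the ranges over $\mathcal{B}$ of the $j$-th entries of $R_f\bh+\bs{a}_f$ and $R_i\bh+\bs{a}_i$.
By~\eqref{eq:box}, $\overline h_j\leq\sigma(\overline p_j)\phi(\overline h_j)+c_j\sigma(\overline s_j)$, and the reverse inequality holds for the lower endpoints.
Since $h-\sigma(p)\phi(h)$ increases with $h$,
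\begin{equation*}
H(\underline p_j,\underline s_j,c_j)\leq\underline h_j\leq\overline h_j\leq H(\overline p_j,\overline s_j,c_j).
\end{equation*}
Choose $j$ that maximizes $\Delta:=\overline h_j-\underline h_j$.
Then $\overline p_j-\underline p_j\leq r_f\Delta$ and $\overline s_j-\underline s_j\leq r_i\Delta$.
With $\chi(\xi):=H(\underline p_j+r_f\xi,\underline s_j+r_i\xi,c_j)$, the monotonicity of $H$ gives
\begin{equation*}
\Delta\leq\chi(\Delta)-\chi(0).
\end{equation*}
On the other hand, $\chi'\leq\Gamma(r_f,r_i,c_j)\leq1$.
If $\Delta>0$, then $\chi'=1$ on $[0,\Delta]$, and by analyticity on all of $\R$.
This is impossible because $\chi$ is bounded.
Thus $\mathcal{B}$ is a point.
\done

\smallskip
The converse results rest on the next lemma.
The form~\eqref{eq:riccati} is the multiple saddle-node model of~\cite{hoppensteadt}.

\begin{lemma}
\label{le:normal}
Let $\bar c>c^\star(r_f,r_i)$, let $\bx_0\in\R^n$, and let
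\begin{equation}
\label{eq:riccati}
\bs{U}(\bx)=M\bx+\bs{b}+D(\bx\circ\bx),
\end{equation}
with $M\in\R^{n\times n}$, $\bs{b}\in\R^n$, and $D$ diagonal and invertible.
For all small $\eps>0$, the class $\cC(r_f,r_i,\bar c)$ contains:
\begin{enumerate}
\item[(a)] an $n$-unit layer that reads $\bx^+=\bx+\eps\bs{U}(\bx)+O(\eps^2)$ in affine coordinates $\bx$;
\item[(b)] an $(n+1)$-unit layer that reads $\bx^+=\bx+\eps\bs{U}(\bx)+O(\eps^2)$, $v^+=\varrho v+O(\eps^2)$ in affine coordinates $(\bx,v)$, with a fixed $\varrho\in(0,1)$, and whose trajectory from $\bh_0=\bs{0}$ visits $\{\bx_0\}\times(-1,1)$.
\end{enumerate}
The remainders are $O(\eps^2)$ in $C^1$ on each compact set of coordinates, and each such set lies in $\cH$ for small $\eps$.
\end{lemma}

\proofof{Lemma~\ref{le:normal}}
\emph{Operating point.}
Since $\Gamma>1$, there are $p_0,s_0$ such that $\chi(\xi):=H(p_0+r_f\xi,s_0+r_i\xi,\bar c)$ has $\chi'(0)>1$.
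By~\eqref{eq:sens}, $\chi'>0$ everywhere and $\chi'(\xi)\to0$ as $\xi\to-\infty$.
Choose a regular value $\gamma\in(1,\chi'(0))$ of $\chi'$, and move the origin of $\xi$ to the smallest solution of $\chi'=\gamma$.
With $h_*:=\chi(0)\in(0,2)$, we now have $\chi'(0)=\gamma>1$, $\chi''(0)>0$, and
\begin{equation}
\label{eq:above}
\chi(\xi)>h_*+\gamma\xi\quad\text{for all $\xi<0$ and all small $\xi>0$.}
\end{equation}
Define $g(h,\xi):=\sigma(p_0+r_f\xi)\phi(h)+\bar c\,\sigma(s_0+r_i\xi)$.
For $h\geq0$, it is positive and nondecreasing in both arguments.
Since $g(\chi(\xi),\xi)=\chi(\xi)$,
\begin{equation}
\label{eq:factor}
g(h,\xi)-h=\mu(h,\xi)\left(\chi(\xi)-h\right),
\end{equation}
where $\mu:=1-\sigma(p_0+r_f\xi)\int_0^1\phi'(\chi+t(h-\chi))\,dt$ is smooth and positive.
Let $\mu_0:=\mu(h_*,0)$.

\emph{Part (a).}
Let $\bs{\xi}$ be an affine function of $\bh$ with linear part $W$.
Then $h_j^+=g(h_j,\xi_j)$ is a layer with $R_f=r_fW$, $R_i=r_iW$ and $\bc=\bar c\bs{1}$.
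It belongs to the class if $\nrm{W}\leq1$.
Set $S:=2\gamma^2D/(\mu_0\chi''(0))$ and
\begin{equation*}
\bh=h_*\bs{1}+\eps S\bx,\qquad
\bs{\xi}=\frac{\eps}{\gamma}S\Big(\bx+\frac{\eps}{\mu_0}(M\bx+\bs{b})\Big).
\end{equation*}
Here $W=\gamma^{-1}(I+\eps\mu_0^{-1}SMS^{-1})$, so $\nrm{W}=\gamma^{-1}+O(\eps)<1$.
Taylor's formula gives
\begin{equation*}
\chi(\bs{\xi})-\bh=\frac{\eps^2}{\mu_0}S\,\bs{U}(\bx)+O(\eps^3).
\end{equation*}
We substitute this and $\mu=\mu_0+O(\eps)$ into~\eqref{eq:factor}, and multiply by $(\eps S)^{-1}$.
This yields (a).
All functions are smooth in $(\bx,\eps)$, so the remainder estimate holds in $C^1$.

\emph{Part (b).}
For a small $\theta>0$, add a unit with constant gates,
\begin{equation*}
h_{n+1}^+=(1-\theta^2)\phi(h_{n+1})+d,\quad d:=\theta-(1-\theta^2)\phi(\theta).
\end{equation*}
It is admissible because $0<d<\bar c$, and its equilibrium is $\theta$.
From the zero initial state, $e_k:=\theta-h_{n+1,k}$ satisfies
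\begin{equation*}
\theta(1-\theta^2)^{2k}\leq e_k\leq\theta(1-\theta^2)^k,\qquad\sum_{k\geq0}e_k\geq\frac1{2\theta}.
\end{equation*}
Add $\alpha_j(\theta-h_{n+1})$ to $\xi_j$, where $0\leq\alpha_j\leq\bar\alpha:=(1-\gamma^{-1})/2$.
The layer stays in the class for small $\eps$.
With $v:=(\theta-h_{n+1})/\eps^3$, it has the form stated in (b), uniformly in $\bs{\alpha}$, with $\varrho=(1-\theta^2)\phi'(\theta)$.
It remains to choose $\theta$ and $\bs{\alpha}$.

Write $G_\beta(h):=g(h,(h-h_*)/\gamma+\beta)$.
The trajectory from $\bs{0}$ is nonnegative and bounded, and it obeys $h_{j,k+1}=G_\beta(h_{j,k})$ with $\beta=\alpha_je_k+O(\eps)$, uniformly in $k$ and $\bs{\alpha}$.
Let $T:=\lceil\eps^{-1/4}\rceil$.

Suppose that $\alpha_j=0$.
We have $G_0(h_*)=h_*$ and $G_0'(h_*)=1$.
By monotonicity, $h_{j,k}\leq h_*-b$ with $0\leq b\leq\sqrt\eps$ implies $h_{j,k+1}\leq h_*-b+O(\eps)$.
Starting from $b=\sqrt\eps$, we obtain $h_{j,T}\leq h_*-\sqrt\eps/2$ for small $\eps$.

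Suppose that $\alpha_j=\bar\alpha$, and first drop the $O(\eps)$ term.
While $h_{j,k}\leq h_*$, relations~\eqref{eq:above} and~\eqref{eq:factor} and $\chi'>0$ give $h_{j,k+1}-h_{j,k}\geq m_0e_k$, with $m_0>0$ independent of $\theta\leq1$.
Fix $\theta$ so that $m_0/(2\theta)>2$.
Then $h_{j,k_0}>h_*+\delta$ for some $k_0$ and some $\delta>0$, which by~\eqref{eq:above} we can take so small that $G_0(h_*+\delta)>h_*+\delta$.
Both strict inequalities survive the $O(\eps)$ term.
By monotonicity, $h_{j,k}>h_*+\delta$ for all $k\geq k_0$.

The target $h_*\bs{1}+\eps S\bx_0$ is within $O(\eps)$ of $h_*\bs{1}$.
Thus $h_{j,T}$ is below its target on the face $\alpha_j=0$ of $[0,\bar\alpha]^n$, and above it on the face $\alpha_j=\bar\alpha$.
By the Poincar\'e--Miranda theorem, some $\bs{\alpha}$ gives $\bx=\bx_0$ at time $T$.
Finally, $e_T<\eps^3$ for small $\eps$, so $|v|<1$ at that time.
\done

\proofof{Theorem~\ref{th:emulation}}
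Let $\psi(w):=w+w^2/4$, so that $\psi'\geq1/2$ on $[-1,1]$.
Its inverse $\omega(s):=2(\sqrt{1+s}-1)$ has $\omega^{(k)}(0)\neq0$ for every $k\geq1$.
Let $\mathcal{B}$ be a closed ball whose interior contains $\bs{\Phi}_t(\cK)$ for all $t\in[0,\tau]$.

\emph{Approximating the field.}
We use the differentiation argument of~\cite{leshno}.
For a linear form $s=s(\bz)$, as $\theta\to0$,
\begin{equation*}
\theta^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\omega(l\theta s)\to\omega^{(k)}(0)\,s^k
\end{equation*}
in $C^1$ on $\mathcal{B}$.
Powers of linear forms span the polynomials, which are $C^1$-dense on $\mathcal{B}$.
Hence $\bV$ is a $C^1$ limit of fields
\begin{equation*}
\tilde\bV(\bz)=A\bz+\bs{b}+E\,\omega(B\bz)
\end{equation*}
with $\nrm{B}$ arbitrarily small.
A square requires only one row of $B$, because $4\theta^{-2}(\theta s-\omega(\theta s))\to s^2$.
Let $\tilde{\bs{\Phi}}_t$ be the flow of $\tilde\bV$.
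We fix $\tilde\bV$ so that $\nrm{B\bz}\leq1/2$ on $\mathcal{B}$, the sets $\tilde{\bs{\Phi}}_t(\cK)$ stay in the interior of $\mathcal{B}$, and
\begin{equation}
\label{eq:reduced}
(\bz,\bw)\mapsto\big(\tilde{\bs{\Phi}}_\tau(\bz),\,\omega(B\tilde{\bs{\Phi}}_\tau(\bz))\big)
\end{equation}
is $\eta/2$-close in $C^1$ to $(\bs{\Phi}_\tau(\bz),\bs{0})$ for $\bz\in\cK$.

\emph{Fast variables.}
Consider the system
\begin{equation}
\label{eq:fast}
\dot\bz=A\bz+\bs{b}+E\bw,\qquad\dot\bw=\kappa\left(B\bz-\psi(\bw)\right),
\end{equation}
with $\bz(0)\in\cK$ and $\nrm{\bw(0)}\leq1$.
We show that its time-$\tau$ map converges in $C^1$ to~\eqref{eq:reduced} as $\kappa\to\infty$.
All bounds below are uniform in $\kappa\geq1$, in $t\in[0,\tau]$ and in the initial condition.

While $\bz\in\mathcal{B}$, we have $\nrm{\bw}\leq1$, because $\psi(-1)<-1/2$ and $\psi(1)>1/2$.
Hence $\dot\bz=O(1)$.
Each entry of $\bs{e}:=\bw-\omega(B\bz)$ satisfies $\dot e_j=-\kappa a_j(t)e_j+O(1)$ with $a_j\geq1/2$, so
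\begin{equation*}
\nrm{\bs{e}(t)}=O\big(\exp(-\kappa t/2)+\kappa^{-1}\big).
\end{equation*}
Since $\dot\bz=\tilde\bV(\bz)+E\bs{e}$, Gr\"onwall's inequality gives $\bz(t)=\tilde{\bs{\Phi}}_t(\bz(0))+O(\kappa^{-1})$.
In particular, $\bz$ does not leave $\mathcal{B}$ when $\kappa$ is large.

A variation $(\bs{\zeta},\bs{\nu})$ of initial norm one satisfies
\begin{equation*}
\dot{\bs{\zeta}}=A\bs{\zeta}+E\bs{\nu},\qquad
\dot{\bs{\nu}}=\kappa\left(B\bs{\zeta}-\psi'(\bw)\circ\bs{\nu}\right).
\end{equation*}
The second equation gives $\nrm{\bs{\nu}(t)}\leq1+2\nrm{B}\max_{[0,t]}\nrm{\bs{\zeta}}$.
By Gr\"onwall's inequality, $\bs{\zeta}$, $\bs{\nu}$ and $\dot{\bs{\zeta}}$ are $O(1)$.
Let $\hat{\bs{e}}:=\bs{\nu}-\omega'(B\bz)\circ B\bs{\zeta}$.
Using $\psi'(\omega)\omega'=1$ and $\psi'(\bw)=\psi'(\omega(B\bz))+\bs{e}/2$, we find
\begin{equation*}
\dot{\hat{\bs{e}}}=-\kappa\,\psi'(\bw)\circ\hat{\bs{e}}+O(1+\kappa\nrm{\bs{e}}).
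\end{equation*}
Therefore $\nrm{\hat{\bs{e}}(t)}=O((1+\kappa t)\exp(-\kappa t/2)+\kappa^{-1})$.
Both the integral of this bound and its value at $\tau$ are $O(\kappa^{-1})$.
Since $\dot{\bs{\zeta}}=\partial\tilde\bV(\bz)\bs{\zeta}+E\hat{\bs{e}}$, we get $\bs{\zeta}(\tau)=\partial\tilde{\bs{\Phi}}_\tau(\bz(0))\bs{\zeta}(0)+O(\kappa^{-1})$.
Together with $\bs{e}(\tau),\hat{\bs{e}}(\tau)\to\bs{0}$, this proves the $C^1$ convergence.

\emph{Passing to a layer.}
Fix a large $\kappa$, and then add a small nonzero multiple of $\bz\circ\bz$ to the first equation of~\eqref{eq:fast}.
The resulting field $\bs{U}$ has the form~\eqref{eq:riccati} with $D$ invertible, and its time-$\tau$ map is $\eta/4$-close in $C^1$ to~\eqref{eq:reduced}.
Nothing so far depends on the class.
Apply Lemma~\ref{le:normal}(b) with $\bx_0=(\bz_0,\bs{0})$ and $\eps=\tau/N$.
The update of $\bx$ and its Jacobian form Euler's method for $\bs{U}$ and its variational equation, up to local errors $O(\eps^2)$, while $v$ contracts at a fixed rate.
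As $N\to\infty$, $\bF^N$ therefore converges in $C^1$ to the time-$\tau$ map of $\bs{U}$ in the coordinates $\bx$, and to zero in the coordinate $v$.
Appending $v$ to $\bw$ gives (i) and (ii).
The width is $m+1$ plus the number of rows of $B$.
\done

\proofof{Theorem~\ref{th:chaos}(i)}
We use two published results.
By~\cite{wilczak}, for some $\nu>0$, the Michelson field
\begin{equation*}
\bV(\bz)=\left(z_2,\ z_3,\ \nu^2-z_2-z_1^2/2\right)
\end{equation*}
has an orbit homoclinic to a saddle-focus.
Shilnikov's theorem~\cite{shilnikov,tresser} states that such an orbit produces a Smale horseshoe in a return map, provided that the real eigenvalue is larger in modulus than the real part of the complex pair.
Here the ratio is two, since the divergence is zero.

The horseshoe consists of the following objects.
A smooth surface $\Sigma$ transverse to $\bV$ has coordinates $(\xi_1,\xi_2)\in(-2,2)^2$.
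The square $Q:=[-1,1]^2\subset\Sigma$ contains two disjoint compact strips $Q_0,Q_1$, each bounded by two arcs that join the top and bottom of $Q$.
After a continuous positive flight time $\tau_\iota$, the flow maps $Q_\iota$ into $(-2,2)\times(-1,1)$, and it sends one bounding arc into $\{\xi_1<-1\}$ and the other into $\{\xi_1>1\}$.

\emph{Realization.}
Add $\theta z_1^2$ to the first component of $\bV$, with $\theta\neq0$ small.
In the coordinates $\bx=(z_1,z_2,z_3+z_1/(2\theta))$, the new field has the form~\eqref{eq:riccati} with $D=\diag(\theta,0,0)$.
A further small perturbation makes $D$ invertible.
By Lemma~\ref{le:normal}(a), the class contains three-unit layers that read $\bz^+=\bz+\eps\hat\bV(\bz)$ in affine coordinates, with $\eps$ arbitrarily small and $\hat\bV$ arbitrarily close to $\bV$ on a large fixed ball contained in $\cH$.

\emph{Itineraries.}
Interpolate each trajectory linearly, placing step $k$ at time $k\eps$.
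These polygons depend continuously on their initial points, and $\dot\bz-\bV(\bz)$ is uniformly small in the ball.
Fix $t_*>0$ such that, within time $t_*$ of each flight time, the signed distance to $\Sigma$ increases along the flow at a rate bounded away from zero.
Suppose that a polygon has $\bz(t_0)\in Q_\iota$ at a marked time $t_0$.
For an accurate enough approximation, Gr\"onwall's inequality shows that the polygon has the same property in the window of radius $t_*$ around $t_0+\tau_\iota(\bz(t_0))$.
It crosses $\Sigma$ exactly once in this window, within $t_*/4$ of the center and close to the true return point.
We take this crossing as the next mark.
It depends continuously on the polygon and on $t_0$, and by compactness the mapping properties of $Q_\iota$ and its arcs still hold for it.

Call a continuous one-parameter family of marked polygons \emph{crossing} if its marked points form a path in $Q$ between the left and right sides.
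For either $\iota$, a crossing family has a subfamily whose marked points lie in $Q_\iota$ and join its two arcs.
After the marks are advanced, this subfamily contains a crossing family again.
Start with the polygons issuing from $[-1,1]\times\{0\}$.
By induction, each word in $\{0,1\}^k$ is the itinerary of a polygon whose marks lie in $[0,k\bar\tau]$, where $\bar\tau:=t_*+\max_\iota\max\tau_\iota$.

\emph{Separation.}
Suppose that two such polygons remain within a small distance $\delta$ on $[0,k\bar\tau]$.
We show by induction that their marks differ by at most $C\delta$, with $C$ independent of $k$ and $\delta$.
If this holds for one pair of marks, the marked points are $O(\delta)$ apart, so they lie in the same strip.
By the uniform continuity of $\tau_\iota$, the next mark of the first polygon lies in the window of the second.
At that time the second polygon is within $\delta$ of $\Sigma$, and the lower bound on the crossing rate gives the bound $C\delta$ for the next pair.
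Hence the two itineraries agree.
The distance between two polygons on each time step is largest at an endpoint, so $S(\lceil k\bar\tau/\eps\rceil,\delta)\geq2^k$ in the coordinates $\bz$.
The entropy is at least $\eps\ln2/\bar\tau>0$.
\done

\proofof{Theorem~\ref{th:chaos}(ii)}
We emulate the suspension of a hyperbolic toral automorphism~\cite{katok}.
The matrix $A=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ has eigenvalues $\lambda^{\pm1}$, where $\lambda=(3+\sqrt5)/2$, with eigenvectors $\bs{e}_\pm$.
Let $\mathcal{M}$ be the compact quotient of $(\R^2/\mathbb{Z}^2)\times\R$ by $(\bx,t+1)\sim(A\bx,t)$.
The fields $\lambda^{-t}\bs{e}_+$, $\lambda^t\bs{e}_-$ and $\partial_t$ form a global frame of $\mathcal{M}$.
In this frame, the time-one map of $\partial_t$ has Jacobian $\diag(\lambda,\lambda^{-1},1)$.

By Whitney's theorem, $\mathcal{M}$ embeds in $\R^6\subset\R^9$.
Its tangent bundle is trivial, so its normal bundle in $\R^9$ is isomorphic to the sum of its tangent bundle and its normal bundle in $\R^6$, which is trivial.
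A tubular neighborhood is thus diffeomorphic to $\mathcal{M}\times\R^6$.
Let $\bV$ be a smooth field on $\R^9$ that equals $(\partial_t,-\bs{y})$ near $\cK:=\mathcal{M}\times[-1,1]^6$, where $\bs{y}$ is the coordinate on $\R^6$.
Apply Theorem~\ref{th:emulation} with $\tau=1$ and $\bz_0$ in the interior of $\cK$.
Set $\cN:=\cK\times[-1,1]^{n-9}$ and $\bs{G}:=\bF^N$, and complete the frame with the coordinate fields of $\bs{y}$ and $\bw$.
For small $\eta$, $\bs{G}$ maps $\cN$ into its interior, and its Jacobian in this frame is at distance less than $1/4$ from
\begin{equation*}
\diag(\lambda,\lambda^{-1},1,e^{-1}I,0).
\end{equation*}
The required $\eta$ depends only on $\cK$, $\bV$ and the frame on $\cK$.
The resulting width $n_0$ is therefore an absolute constant.
The trajectory from $\bs{0}$ enters the interior of $\cN$.
These three conditions are open in the parameters, and we use nothing else.

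Call a tangent vector \emph{unstable} if its frame components satisfy $v_1=\nrm{\bs{v}}>0$.
The first component of its image lies in $[2v_1,3v_1]$, and the others are at most $5v_1/4$ in modulus.
The image is thus unstable, and $\Vert\partial\bs{G}^k\Vert$ is at least a constant times $2^k$ on $\cN$.
As $\partial\bF$ is bounded on $\cH$, the lower limit in Definition~\ref{def:trap} is at least $\ln2/N$.

Call a curve in $\cN$ unstable if its tangent vectors are, and define its length as the integral of $v_1$.
The map $\bs{G}$ preserves such curves and multiplies their length by a factor in $[2,3]$.
By the uniform continuity of the frame, along a short unstable curve the linear form $v_1$, frozen at the initial point, increases by at least half the length.
Hence, for every small $\ell>0$, there is $\delta>0$ such that unstable curves with length in $[\ell,3\ell]$ have endpoints at least $\delta$ apart.

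Take an unstable curve of length $\ell$.
Its $k$-th image has length at least $2^k\ell$, so the curve contains $2^k$ points whose images are spaced at least $\ell$ apart along the image.
For any two of them, consider the first iterate at which the arc between them has length at least $\ell$.
That length is at most $3\ell$, so the two points are then at least $\delta$ apart.
The entropy of $\bs{G}$ on $\cN$ is therefore at least $\ln2$.
\done

\proofof{Theorem~\ref{th:cube}}
Let $c\in(0,1)$.
In the notation of~\eqref{eq:sens}, set $y:=q^3/(3d)$ and $e:=(1-f)q/d>0$, where $d=ci$.
Then $q=(3ciy)^{1/3}$.
We have $d=(1-f)q+(\artanh q-q)$, and the last term lies between $q^3/3$ and $q^3/(3(1-q^2))$.
Hence
\begin{equation}
\label{eq:e}
1-\frac{y}{1-q^2}\leq e\leq1-y .
\end{equation}
With $J:=e+3fy=(1-q^2)e+3y$, the derivatives become
\begin{equation}
\label{eq:sens2}
\partial_pH=\frac{qfe}{J},\qquad\partial_sH=\frac{q(1-i)}{J}.
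\end{equation}

\emph{Sufficiency of~\eqref{eq:cube}.}
By~\eqref{eq:e} and~\eqref{eq:sens2},
\begin{equation*}
\partial_pH\leq\frac{qe}{e+3y}\leq(3cy)^{1/3}\frac{1-y}{1+2y}\leq\Big(\frac{c}{C_\star}\Big)^{1/3}.
\end{equation*}
Indeed, $3y(1-y)^3/(1+2y)^3$ is largest on $[0,1]$ at the root $y=(3\sqrt2-4)/2$ of $2y^2+8y=1$, where it equals $\frac34(3-2\sqrt2)=1/C_\star$.

Next we show that $\partial_sH\leq c^{1/3}/2$, using $i^{1/3}(1-i)<1/2$.
If $3y\geq1$, this follows from $J\geq3y\geq(3y)^{1/3}$.
If $3y<1$, then $q\leq(ci)^{1/3}$, and~\eqref{eq:e} gives
\begin{equation*}
J\geq1+2y-q^2\geq1+\tfrac23\zeta^3-i^{2/3}\zeta^2,\quad\zeta:=(3y)^{1/3}<1 .
\end{equation*}
For $i\leq1/2$, we have $i^{2/3}\leq2/3$, so $J\geq1-\frac23\zeta^2(1-\zeta)\geq\zeta$.
Thus $\partial_sH\leq c^{1/3}i^{1/3}(1-i)$.
For $i>1/2$, we use $1/\zeta+\frac23\zeta^2\geq\zeta+\frac23$, which holds on $(0,1]$ because the difference equals $(1-\zeta^2)(1/\zeta-\frac23)$.
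It gives $J/\zeta\geq\frac23+(1-i^{2/3})\zeta$.
If $\zeta\geq2/3$, then $J/\zeta\geq\frac23(2-i^{2/3})\geq2i^{1/3}(1-i)$.
To check the last step, note that $3i^{1/3}(1-i)+i^{2/3}$ decreases on $[1/2,1]$ and is below $2$ at $i=1/2$.
If $\zeta<2/3$, then $J\geq1+\frac23\zeta^3-\zeta^2\geq2/3>\zeta$.
In all cases, $\partial_sH=c^{1/3}i^{1/3}(1-i)\zeta/J\leq c^{1/3}/2$.

Since $C_\star<8$, we conclude that
\begin{equation*}
\Gamma(r_f,r_i,c)\leq(r_f+r_i)(c/C_\star)^{1/3}.
\end{equation*}
Thus~\eqref{eq:cube} implies $\nrm{\bc}\leq c^\star(\nrm{R_f},\nrm{R_i})$, and Theorem~\ref{th:stable} applies.

\emph{Asymptotics.}
Let $c\to0$.
Since $y<1$, we have $q\leq(3c)^{1/3}$.
Uniformly in $f$ and $i$, it follows that $e=1-y+O(c^{2/3})$ and $J=1+2y+O(c^{2/3})$.
Also, $qfe=qe-de^2=qe+O(c)$.
By~\eqref{eq:sens2}, $r_f\partial_pH+r_i\partial_sH$ equals $c^{1/3}$ times the objective in~\eqref{eq:Lambda}, up to $O((r_f+r_i)c)$.

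For fixed $i$, $y$ is continuous in $f$.
Its limit is at most $c^2/3$ as $f\to0$.
As $f\to1$, we have $e\to0$, so its limit is at least $1-(3c)^{2/3}$ by~\eqref{eq:e}.
The values of $y$ that are not attained change the maximum in~\eqref{eq:Lambda} by $O((r_f+r_i)c^{2/3})$.
As $\Lambda$ lies between two positive multiples of $r_f+r_i$, we obtain
\begin{equation*}
\Gamma=c^{1/3}\Lambda\left(1+O(c^{2/3})\right),
\end{equation*}
uniformly in $r_f$ and $r_i$.
The monotonicity of $\Gamma$ in $c$ now gives~\eqref{eq:asym}.

\emph{Sharpness.}
The maximization above shows that $\Lambda(r,0)^3=r^3/C_\star$.
For $C>C_\star$ and large $r$, we thus have $c^\star(r,0)<C/r^3<1$.
Theorem~\ref{th:chaos}(i) provides a chaotic three-unit layer in $\cC(r,0,C/r^3)$.
\done

\proofof{Proposition~\ref{pr:one}}
Assume $c\geq0$ as before, and write $f(h):=\sigma(R_fh+a_f)$.
Suppose that $x<y$ form an orbit of period two.
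We have $F(h)>h$ for $h<0$ and $F(h)\geq0$ for $h\geq0$, so $y\geq0$ and then $x\geq0$.
From $y=F(x)$ and $\phi(x)\leq x$, we get $(y-x)+(1-f(x))\phi(x)\leq c$.
Since $\ln(1-\sigma)$ and $\phi$ are $1$-Lipschitz, $(1-f(h))\phi(h)\leq c\exp(c|R_f|)$ on $[x,y]$.
On this interval,
\begin{equation*}
F'\geq-c|R_f|\exp(c|R_f|)-\tfrac14c|R_i|\geq-\tfrac12\exp(\tfrac12)>-1,
\end{equation*}
which contradicts $F(y)-F(x)=-(y-x)$.
By Coppel's theorem~\cite{coppel}, every trajectory of a continuous self-map of a compact interval without period-two orbits converges to a fixed point.
All invariant measures are then supported on fixed points, so the entropy is zero by the variational principle~\cite{katok}.

For the second claim, set $d:=c/2\leq0.01$ and $x:=h/d$.
The map becomes $x^+=\sigma(27-10x)\phi(dx)/d+1$, and $0.999x\leq\phi(dx)/d\leq x$ on $[0,3.2]$.
Start from $x_0=1.2$.
Using $\sigma(15)>0.999$, $\sigma(5)>0.993$ and $\sigma(-4.7)<0.01$ in turn, we get
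\begin{equation*}
x_1\in[2.19,2.2],\qquad x_2\in[3.17,3.2],\qquad x_3<1.04 .
\end{equation*}
Thus $x_3<x_0<x_1<x_2$.
This ordering forces an orbit of period three~\cite{liyorke}, which implies positive entropy~\cite{bowen}.
\done

\proofof{Proposition~\ref{pr:lyap}}
Along a trajectory, let $m_{j,k}:=(1-f_{j,k})|\phi(h_{j,k})|$.
The update gives $|h_{j,k+1}|\leq|h_{j,k}|-m_{j,k}+|c_j|$, so $\sum_{k<T}m_{j,k}\leq2+T|c_j|$.
Differentiating~\eqref{eq:layer} gives
\begin{equation*}
\nrm{\partial\bF(\bh_k)}\leq1+\nrm{R_f}\sum_jm_{j,k}+\tfrac14\nrm{R_i}\nrm{\bc}.
\end{equation*}
The claim follows from the chain rule and $\ln(1+x)\leq x$.
\done

\proofof{Theorem~\ref{th:deep}}
The proof of Theorem~\ref{th:stable} uses the dynamics only through~\eqref{eq:box}.
That relation remains valid for any family of trajectories in $\cH$ whose layer inputs converge uniformly to a common limit, with $\bF$ the map~\eqref{eq:layer} at the limit.
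For layer $l$, the limiting drive has norm at most $\bar\phi^{(l)}$.
Such a family therefore converges uniformly to the unique equilibrium of $\bF$.
The input of the first layer converges by assumption, and the state of each layer is the input of the next.
Induction on $l$ completes the proof.
\done

\end{document}
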